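# On the Convergence Rate of the EM Algorithm: A Sharp Fluctuation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of the EM algorithm changes from one data set to another. For $n$ samples and $p$ parameters, Wu, Yang, Zhao and Zhu bounded it by a random contraction factor, which they located with an error of order $\sqrt{p/n}$. We study the exact local rate $\rho_n$. In general smooth latent variable models, we show that $\rho_n$ lies within $O(n^{-1/2}+p\log^3n/n)$ of a deterministic number that is at least the population rate $\rho_*$. Both error terms are necessary, up to the logarithm. For the symmetric Gaussian mixture, we remove the second term for all $p\le cn$, compute the deterministic number, and prove matching lower bounds for both tails. In this model *the discrepancy of order $\sqrt{p/n}$ is a systematic slowdown, and the fluctuations are dimension-free*. Sample EM is faster than population EM with probability $e^{-\Theta(p)}$.

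## 1 Introduction

The EM algorithm of Dempster, Laird and Rubin [DLR] is a standard tool for likelihood estimation with latent variables. Wu [Wu] gave conditions for convergence to stationary points, and [DLR, MR] identified the local rate with the largest fraction of missing information. Balakrishnan, Wainwright and Yu [BWY] obtained non-asymptotic guarantees by treating the sample iteration as a perturbation of the population iteration. Global guarantees for two-component mixtures followed [XHM, DTZ, WZ, KHC].

Wu, Yang, Zhao and Zhu [WYZZ] asked how the rate varies among data sets drawn from one population. They observed that a finite sample can give faster convergence than the population itself. In this paper, we determine the size of this variation and separate it from the bias.

### 1.1 Problem Setup

Let $(Y,Z)$ have density $f_\theta$, with $\theta\in\mathbb R^p$, and let $p_\theta$ be the density of $Y$. Only independent samples $Y_1,\dots,Y_n\sim p_{\theta^*}$ are observed. With $Q(\theta'|\theta;y)=\mathbb E_\theta[\log f_{\theta'}(y,Z)\mid Y=y]$, the sample EM sequence is
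$$\theta^{t+1}=M_n(\theta^t),\qquad M_n(\theta)=\arg\max_{\theta'}\frac1n\sum_{i=1}^nQ(\theta'|\theta;Y_i).$$

Theorems 3.2 and 3.4 of [WYZZ] provide a random variable $\overline K_n$ and a constant $\overline\kappa$, assumed less than one, such that with high probability
$$\|\theta^t-\theta^*\|\le \overline K_n^{\,t}\|\theta^0-\theta^*\|+C\overline E_n,\qquad |\overline K_n-\overline\kappa|\le\varepsilon_n.\tag{1.1}$$
Here $\overline E_n$ is the norm of the average score at $\theta^*$. In their examples, $\varepsilon_n$ is at best of order $\sqrt{(p+x)/n}$ at confidence level $1-e^{-x}$.

The factor $\overline K_n$ is only an upper bound, and its limit is at least twice the true population rate (Proposition 2.1). We work with the true rates $\rho_n$ and $\rho_*$, the spectral radii of the sample and population EM maps at their fixed points.

### 1.2 Main Results and Contributions

***Sharp Rate Concentration Theorem.*** Theorem 3.1 applies to smooth models with nonsingular Fisher information, once $n$ exceeds $p$ by a logarithmic factor. The first inequality in (1.1) then holds locally with $2\rho_n^t$ in place of $\overline K_n^{\,t}$. The second becomes
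$$|\rho_n-\bar\rho_n|\le C\Big(\sqrt{\frac xn}+\frac{p\,(x+\log n)^3}{n}\Big)\tag{1.2}$$
with probability $1-Ce^{-x}$, where $\bar\rho_n\ge\rho_*$ is deterministic. Up to logarithms, the dimension-dependent error in (1.1) has been squared. Neither term in (1.2) can be omitted. For fixed $p$ we also obtain the limit law of $\rho_n$.

***Dimension-Free Rate Theorem.*** For the symmetric Gaussian mixture with any fixed nonzero signal, Theorem 4.1 shows that
$$|\rho_n-\rho(p/n)|\le C\sqrt{x/n}\tag{1.3}$$
with probability $1-Ce^{-x}$, whenever $p\ge2$ and $p+x\le cn$. The function $\rho$ is given by explicit scalar equations, and $\rho(\alpha)=\rho_*+2\sqrt{\mu\alpha}+O(\alpha)$ for an explicit $\mu>0$. Both tails have matching lower bounds.

***Consequences for the EM Algorithm.***

1. The lower bound on $\rho_n-\rho_*$ given by (1.2) has no term of order $\sqrt{p/n}$. In the Gaussian mixture such a term does occur, with a positive coefficient.

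   *To leading order, a large dimension can only slow the algorithm down.*

2. In a fixed nondegenerate model, the probability that $\rho_n<\rho_*$ is asymptotically at most $1/2$. In the Gaussian mixture it is $e^{-\Theta(p)}$, uniformly in $n\ge Cp$.

   *In this model, the speed-up observed in [WYZZ] is a low-dimensional effect.*

### 1.3 Related Works

1. The description of the rate as a spectral radius is classical and has recently been revisited in [Ma, Wa]. The finite-sample bounds of [BWY, Ma] use a population contraction factor. The uniform derivative estimates of Mei, Bai and Montanari [MBM] and of Wu and Zhou [WZ] place $\rho_n$ within order $\sqrt{p\log n/n}$ of $\rho_*$ in the Gaussian mixture. Like (1.1), they do not distinguish bias from fluctuation. The sharp predictions of [CPT] concern iterations that use fresh data at each step.

2. Kac–Rice methods describe critical points of empirical risks when $n/p$ tends to a constant [MAB, AMS, MS]. They give limiting empirical distributions, including that of the Hessian eigenvalues. Outlying eigenvalues are studied non-rigorously in [MBB]. Our conditioning step is of the same type, but we need the extreme eigenvalue to precision $n^{-1/2}$, uniformly in $p$. To obtain it, we show that the Kac–Rice determinant defines a change of measure that is bounded in $L^2$.

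3. Our leave-one-out argument follows El Karoui et al. [EK], and equations like (4.2) appear there and in [MS]. Formula (4.3) is the Silverstein–Choi description of a spectral edge [SC]. The Gaussian comparison in Section A.4 is an idea of Gordon [G].

Section 2 recalls the rate matrix, and Section 3 develops the general theory. Section 4 treats the three models of [WYZZ], and Section 5 discusses limitations. The longer proofs are in the Appendix.

**Notations and Conventions**

- $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix or multilinear form. $\mathbb B_r$ is the closed ball of radius $r$ about $\theta^*$.
- For a function of $y$, the subscripts $n$ and $*$ denote its sample mean and its expectation.
- $\|\xi\|_{\psi_1}=\inf\{b:\mathbb Ee^{|\xi|/b}\le2\}$, and $N$ is a standard normal variable.
- Scalar functions act on vectors entrywise.
- Always $n\ge2$ and $x\ge1$. The positive constants $c,C$ may change between occurrences and never depend on $n,p,x$.

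## 2 Review of the EM Algorithm

Write $z=(\theta',\theta)$, $z^*=(\theta^*,\theta^*)$ and
$$g(z;y)=\nabla_{\theta'}Q(\theta'|\theta;y),\qquad A(\theta;y)=-\partial_1g(\theta,\theta;y),\qquad B(\theta;y)=\partial_2g(\theta,\theta;y).$$
Differentiation under the integral sign gives the classical identities
$$g(\theta,\theta;y)=\nabla\log p_\theta(y),\qquad g_*(z^*)=0,\qquad B(\theta;y)=\operatorname{Cov}_\theta(\nabla\log f_\theta(y,Z)\mid Y=y).\tag{2.1}$$
Thus $A$ and $B$ are the complete and missing information matrices, and $(A_*-B_*)(\theta^*)$ is the Fisher information.

Let $\hat\theta$ be the stationary point of the sample log-likelihood nearest to $\theta^*$. Differentiating $g_n(M_n(\theta),\theta)=0$ shows that the Jacobian of $M_n$ at a fixed point is $A_n^{-1}B_n$. We therefore define
$$\rho_n=\lambda_{\max}\big(A_n(\hat\theta)^{-1}B_n(\hat\theta)\big),\qquad J_*=A_*(\theta^*)^{-1}B_*(\theta^*),\qquad \rho_*=\lambda_{\max}(J_*).$$
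If the first expression is undefined, set $\rho_n=1$. This does not happen on the events used below.

In [WYZZ], $\overline\kappa=\overline\gamma/\overline\nu$, where $\overline\gamma$ and $\overline\nu>0$ are the best constants, on given balls about $\theta^*$, in
$$\|g_*(\theta^*,\theta)\|\le\overline\gamma\|\theta-\theta^*\|,$$
$$Q_*(\theta'|\theta)-Q_*(\theta^*|\theta)-\langle g_*(\theta^*,\theta),\theta'-\theta^*\rangle\le-\overline\nu\|\theta'-\theta^*\|^2.$$

**Proposition 2.1.** *For every choice of these balls, $\overline\kappa\ge2\rho_*$. In particular, (1.1) requires $\rho_*<1/2$.*

*Proof.* Letting $\theta,\theta'\to\theta^*$ gives $\overline\gamma\ge\|B_*(\theta^*)\|$ and $\overline\nu\le\frac12\lambda_{\min}(A_*(\theta^*))$. Hence $\overline\kappa\ge2\|J_*\|\ge2\rho_*$. ∎

## 3 Theory for the Fluctuations of the Convergence Rate

### 3.1 Basic Definitions and Assumptions

The rates are invariant under linear changes of parameter, so we normalize $A_*(\theta^*)=I$. We regard $\nabla^jg$ as a $(j+1)$-linear form, and call its values at unit vectors its *directional values*.

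**Assumptions.** There are $\gamma,r\in(0,1]$ and $K\ge2$ such that the following hold on $\mathbb B_r\times\mathbb B_r$.

- **(H1)** The function $g(\cdot\,;y)$ is $C^3$, the identities (2.1) hold, and $\gamma\le\rho_*\le1-\gamma$.
- **(H2)** For $0\le j\le3$ and each $z$, every directional value of $\nabla^jg(z;Y)$ has $L^2$ norm at most $K$. Also $\mathbb E\sup_z\|\nabla^jg(z;Y)\|\le Kp^K$.
- **(H3)** There is $S(Y)\ge1$ with $\|S\|_{\psi_1}\le K$ such that, for $j=0,1$ and each $z$, every directional value of $\nabla^jg(z;Y)/S(Y)$ has $\psi_1$ norm at most $K$.

Constants in this section depend only on $\gamma,r,K$. Put
$$\ell=x+\log n,\qquad \epsilon=\sqrt{p\ell/n},\qquad \mathcal R=\nabla g_n-\nabla g_*.$$

**Lemma 3.1.** *If $n\ge p\ell^5$, then with probability at least $1-Ce^{-x}$, for all $z\in\mathbb B_r\times\mathbb B_r$,*
$$\|g_n(z^*)\|+\|\mathcal R(z)\|\le C\epsilon,\qquad \|\nabla^2g_n(z)\|\le e^{C\ell},\tag{3.1}$$
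$$\|\mathcal R(z)-\mathcal R(z^*)\|\le C(\epsilon\|z-z^*\|+\epsilon^2\ell^2).\tag{3.2}$$

*Proof.* The bound on $\nabla^2g_n$ follows from (H2) and Markov's inequality. It lets us restrict $z$ to a net of cardinality $e^{Cp\ell}$, at the cost of an error $1/n$. We restrict unit vectors to $1/4$-nets, at the cost of a factor two.

Choose $C_1$ so that $\Omega=\{y:S(y)\le C_1\ell\}$ has probability at least $1-e^{-4\ell}$. All observations lie in $\Omega$ with probability at least $1-e^{-x}$.

Consider the directional values of $g(z^*)$, $\nabla g(z)$ and $\nabla g(z)-\nabla g(z^*)$. By (H2), their $L^2$ norms $\sigma$ are at most $K$, $K$ and $K\|z-z^*\|$. Multiplication by $\mathbf 1_\Omega$ changes their means by $O(n^{-2})$ and makes their $\psi_1$ norms at most $C\ell$. Lemma B.1 with $q=Cp\ell$ and a union bound give deviations at most $C(\sigma\epsilon+\epsilon^2\ell^2)$. Finally, $\epsilon\ell^2\le1$. ∎

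### 3.2 The Exact Empirical Convergence Rate

The next proposition is a quantitative form of the classical linearization. As in [WYZZ], the M-step is taken over a ball about $\theta^*$. This restriction has no effect when $Q$ is concave in $\theta'$, as it is throughout Section 4.

**Proposition 3.1.** *There is a constant $r_0>0$ with the following property. Suppose $n\ge Cp\ell^5$, (3.1) holds, and the M-step is taken over $\mathbb B_{r_0}$. Then $\|\hat\theta-\theta^*\|\le C\|g_n(z^*)\|$, and for all $\theta^0\in\mathbb B_{r_0}$ and $t\ge0$,*
$$\|\theta^t-\hat\theta\|\le2\rho_n^t\|\theta^0-\hat\theta\|.$$
*If $\theta^0-\hat\theta$ is a leading eigenvector of $\nabla M_n(\hat\theta)$, then also $\|\theta^t-\hat\theta\|\ge\frac12\rho_n^t\|\theta^0-\hat\theta\|$.*

*Proof.* For small $r_0$ and $\epsilon$, (H2) and (3.1) give $-\partial_1g_n\succeq(1-\gamma/4)I$ and $\|\partial_2g_n\|\le1-3\gamma/4$ on $\mathbb B_{r_0}\times\mathbb B_{r_0}$. Adding the first-order optimality inequalities of two M-steps shows that $M_n$ is $(1-\gamma/2)$-Lipschitz. Strong concavity gives $\|M_n(\theta^*)-\theta^*\|\le2\|g_n(z^*)\|$.

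Thus $M_n$ maps $\mathbb B_{r_0}$ into its interior and has a unique fixed point, within $4\|g_n(z^*)\|/\gamma$ of $\theta^*$. By (2.1), this point is $\hat\theta$. It follows that
$$A_n(\hat\theta)=I+O(\epsilon),\qquad B_n(\hat\theta)=J_*+O(\epsilon),\qquad \rho_n=\rho_*+O(\epsilon).\tag{3.3}$$

In the norm $|u|=\|A_n(\hat\theta)^{1/2}u\|$, the matrix $\hat J=\nabla M_n(\hat\theta)$ has norm $\rho_n\ge\gamma/2$. Let $\Delta_t=\theta^t-\hat\theta$. Since $\nabla M_n=-(\partial_1g_n)^{-1}\partial_2g_n$, the two bounds in (3.1) give
$$|\Delta_{t+1}-\hat J\Delta_t|\le\omega_t|\Delta_t|,\qquad \omega_t=C\min\{\|\Delta_t\|+\epsilon,\ e^{C\ell}\|\Delta_t\|\}.$$
We have $\|\Delta_t\|\le2r_0(1-\gamma/2)^t$. Using the first entry of the minimum for $t\le C\ell$ and the second afterwards gives $\sum_t\omega_t\le C(r_0+\epsilon\ell)$. By induction,
$$|\Delta_t-\hat J^t\Delta_0|\le\Big(\prod_{s<t}(1+\omega_s/\rho_n)-1\Big)\rho_n^t|\Delta_0|\le\tfrac14\rho_n^t|\Delta_0|$$
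when $r_0$ and $\epsilon\ell$ are small. Both claims now follow from (3.3). ∎

### 3.3 The Sharp Rate Concentration Theorem

Let $F(\theta;y)=B(\theta;y)-\rho_*A(\theta;y)$, and define the centered symmetric matrix
$$\Psi(y)=F(\theta^*;y)-F_*(\theta^*)+\nabla F_*(\theta^*)\big[(I-J_*)^{-1}g(z^*;y)\big].$$
Put $\Lambda_n=\lambda_{\max}(J_*+\Psi_n)$ and $\bar\rho_n=\mathbb E\Lambda_n$. Jensen's inequality gives $\bar\rho_n\ge\rho_*$.

**Theorem 3.1 (Sharp Rate Concentration Theorem).** *Assume (H1)–(H3) and $n\ge Cp\ell^5$. With probability at least $1-Ce^{-x}$, the EM sequences of Proposition 3.1 satisfy*
$$\|\theta^t-\theta^*\|\le2\rho_n^t\|\theta^0-\theta^*\|+C\overline E_n\qquad(t\ge0),\tag{3.4}$$
*and the rate satisfies*
$$|\rho_n-\Lambda_n|\le C\frac{p\ell^3}{n},\qquad |\rho_n-\bar\rho_n|\le C\Big(\sqrt{\frac xn}+\frac{p\ell^3}n\Big).\tag{3.5}$$

*Proof.* Work on the event of Lemma 3.1. Since $\overline E_n=\|g_n(z^*)\|$, Proposition 3.1 gives (3.4).

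By definition, $\lambda_{\max}(B_n(\hat\theta)-\rho_nA_n(\hat\theta))=0$. By (3.3), this matrix equals $F_n(\hat\theta)-(\rho_n-\rho_*)I+O(\epsilon^2)$. Hence
$$\rho_n-\rho_*=\lambda_{\max}(F_n(\hat\theta))+O(\epsilon^2).$$
Expanding $g_n(\hat\theta,\hat\theta)=0$ with (3.1) gives $\hat\theta-\theta^*=(I-J_*)^{-1}g_n(z^*)+O(\epsilon^2)$. Then (3.2) and Taylor's formula for $F_*$ give
$$F_n(\hat\theta)=F_n(\theta^*)+F_*(\hat\theta)-F_*(\theta^*)+O(\epsilon^2\ell^2)=J_*-\rho_*I+\Psi_n+O(\epsilon^2\ell^2).$$
This proves the first bound in (3.5).

It remains to prove concentration of $\Lambda_n$. The directional values of $\Psi$ have bounded $L^2$ norms, and those of $\Psi\mathbf 1_\Omega$ have $\psi_1$ norms at most $C\ell$. A net argument therefore gives $\mathbb P(\|\Psi\|\mathbf 1_\Omega>U)\le e^{-4\ell}$ for $U=Cp\ell^2$.

Replace $\Psi$ by $\widetilde\Psi=\Psi\mathbf 1_\Omega\mathbf 1\{\|\Psi\|\le U\}$. This changes $\Lambda_n$ with probability at most $2e^{-x}$. Since $\mathbb E\|\Psi\|_F^2\le Cp^2$, it changes $\mathbb E\Lambda_n$ by at most $Cp/n^2$.

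Lemma B.1 with $q=Cp\ell$, applied on a pair of $1/4$-nets, gives
$$\sup_{\|u\|=\|u'\|=1}\sum_i(u^\top\widetilde\Psi(Y_i)u')^2\le C(n+p^2\ell^5)$$
with probability at least $1-1/n$. The left side never exceeds $nU^2$, so its expectation obeys the same bound.

Apply Talagrand's inequality (B.1) to the functions $u^\top(J_*+\widetilde\Psi(y))u$, with $u$ in a countable dense subset of the sphere. It bounds the deviation of the truncated $\Lambda_n$ from its mean by
$$\frac Cn\Big(\sqrt{(n+p^2\ell^5)x}+Ux\Big)\le C\Big(\sqrt{\frac xn}+\frac{p\ell^3}n\Big).\qquad∎$$

*Remark.* No gap between the eigenvalues of $J_*$ is assumed. This matters, because $\rho_*$ has multiplicity $p-1$ in both mixture models below.

**Corollary 3.1.** *Fix the model. Let $\mathcal E$ be the leading eigenspace of $J_*$, and let $\Gamma$ be a centered Gaussian matrix with the covariance of $\Psi(Y)$. Then*
$$\sqrt n(\rho_n-\rho_*)\ \Longrightarrow\ \max_{u\in\mathcal E,\ \|u\|=1}u^\top\Gamma u.$$
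*If $u^\top\Psi(Y)u$ has positive variance for some $u\in\mathcal E$, then $\limsup_n\mathbb P(\rho_n<\rho_*)\le1/2$.*

*Proof.* Taking $x=1+\log n$ in (3.5) gives $\sqrt n(\rho_n-\Lambda_n)\to0$ in probability. Also $\sqrt n\Psi_n\Rightarrow\Gamma$. The Lipschitz function $\lambda_{\max}$ has directional derivative $\max_{u\in\mathcal E,\|u\|=1}u^\top\Gamma u$ at $J_*$ in direction $\Gamma$, so the delta method applies (compare [ET]). The limit is at least $u^\top\Gamma u$ for each unit $u\in\mathcal E$, which proves the last claim. ∎

Theorem 4.1 will show that the term $\sqrt{x/n}$ in (3.5) is necessary. So is a term of order $p/n$.

**Proposition 3.2.** *For every $p\le n$ there is a model satisfying (H1)–(H3), with absolute constants, in which $\rho_n$ takes each of the values $\frac12$ and $\frac12+\frac p{2(n+p)}$ with probability at least $1/4$.*

*Proof.* Let $X=0$ with probability $1-1/n$, and let $X$ be uniform on $\{\pm1\}^p$ otherwise. Given $X$, take independent latent variables $Z_0\sim\mathcal N(\theta,I)$ and $Z_1\sim\mathcal N(X^\top\theta,1)$. Observe $X$ and $Y_0\sim\mathcal N(Z_0,I)$. Then
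$$g=\tfrac12(Y_0+\theta)-\theta'+XX^\top(\theta-\theta'),\qquad A=I+XX^\top,\qquad B=A-\tfrac12I.$$
After rescaling $\theta$ by $\sqrt{1+1/n}$, the assumptions hold with $S=1$. Here $\rho_n=1-1/(2\lambda_{\max}(A_n))$. The two stated values occur when no $X_i$, or exactly one $X_i$, is nonzero. ∎

## 4 Applications to Canonical Models

We scale the noise variance to one and put $\eta=\|\theta^*\|>0$. Constants may depend on $\eta$, and can be chosen uniformly on compact subsets of $(0,\infty)$. In Sections 4.1 and 4.2 we take $p\ge2$ and rotate so that $\theta^*=\eta e_1$. Write $w=\operatorname{sech}^2$.

### 4.1 Gaussian Mixture Model

Let $Y\sim\frac12\mathcal N(\theta^*,I)+\frac12\mathcal N(-\theta^*,I)$. Then $g=y\tanh(\theta^\top y)-\theta'$. Since $g$ is even in $y$, we may assume that the rows of the $n\times p$ data matrix $\mathbf Y$ are $\mathcal N(\theta^*,I)$. The EM map and its Jacobian are
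$$M_{\mathbf Y}(\theta)=\tfrac1n\mathbf Y^\top\tanh(\mathbf Y\theta),\qquad J_{\mathbf Y}(\theta)=\tfrac1n\mathbf Y^\top\operatorname{diag}(w(\mathbf Y\theta))\mathbf Y.$$

#### 4.1.1 Oracle Convergence Rate

Let $X\sim\mathcal N(\eta,1)$. For even $f$, we have $\mathbb Ef(X)=e^{-\eta^2/2}\mathbb E[f(N)\cosh\eta N]$. Hence $J_*=\operatorname{diag}(\rho_\parallel,\rho_*I_{p-1})$, where
$$\rho_*=\mathbb Ew(\eta X)=e^{-\eta^2/2}\,\mathbb E\operatorname{sech}\eta N,\qquad \rho_\parallel=e^{-\eta^2/2}\,\mathbb E[N^2\operatorname{sech}\eta N].\tag{4.1}$$
Since $\operatorname{sech}\eta N$ decreases in $N^2$, we have $0<\rho_\parallel<\rho_*<1$. Put $\mu=\mathbb Ew(\eta X)^2$.

The directional values of $\nabla^jg$ are bounded by a constant plus a product of $j+1$ sub-Gaussian variables. Thus (H1)–(H3) hold with $S=1$. Writing $Y=(X,Y_\perp)$, the compression of $\Psi$ to $e_1^\perp$ is $w(\eta X)(Y_\perp Y_\perp^\top-I)+\zeta I$, where
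$$\zeta=w(\eta X)-\rho_*+\frac{\mathbb E[Xw'(\eta X)]}{1-\rho_\parallel}(X\tanh\eta X-\eta).$$
The two summands are uncorrelated. For fixed $p$, the limit in Corollary 3.1 is therefore the independent sum $\sqrt\mu\,\lambda_{\max}(\mathrm{GOE}_{p-1})+\|\zeta\|_{L^2}N$, where the GOE matrix has off-diagonal variance one.

#### 4.1.2 Empirical Convergence Rate

We first define the function $\rho$ in (1.3). For $(a,q,\tau)$ near $(\eta,0,0)$, define $T$ and $\chi$ by
$$T-\tau\tanh T=a\eta+\sqrt{a^2+q}\,N,\qquad \chi(v)=\mathbb E\frac{w(T)}{1-vw(T)}.$$
Consider the equations
$$\begin{aligned}a(1-\chi(\tau))-\eta\,\mathbb E\tanh T&=0,\\ q(1-\chi(\tau))-\tau\,\mathbb E\tanh^2T&=0,\\ \tau(1-\chi(\tau))&=\alpha.\end{aligned}\tag{4.2}$$
At $q=\tau=0$, Gaussian integration by parts turns the first left side into $a-\mathbb E[X\tanh aX]$. So $(\eta,0,0)$ solves (4.2) at $\alpha=0$. The Jacobian there is triangular, with diagonal $(1-\rho_\parallel,1-\rho_*,1-\rho_*)$. The left side of (4.2) is thus a local diffeomorphism, and for small $\alpha$ there is a unique nearby solution, smooth in $(\alpha,\eta)$.

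Using this solution, set
$$\rho(\alpha)=\min_{0<v\le1/2}\Big\{\frac\alpha v+\chi(v)\Big\}.\tag{4.3}$$
We have $\chi(0)=\rho_*+O(\alpha)$, $\chi'(v)=\mu+O(\alpha+v)$ and $\chi'\ge c$. The minimizer $v_\alpha$ solves $v^2\chi'(v)=\alpha$, so
$$v_\alpha=\sqrt{\alpha/\mu}+O(\alpha),\qquad \rho(\alpha)=\rho_*+2\sqrt{\mu\alpha}+O(\alpha).\tag{4.4}$$
From now on $\alpha=p/n$.

Let $\kappa=(1+\rho_*)/2$. The map $\theta\mapsto\mathbb EJ_{\mathbf Y}(\theta)$ is $C$-Lipschitz. We can therefore fix $r\le\min(1,\eta/2)$, independent of $p$, so that its norm is at most $(\rho_*+\kappa)/2$ on $\mathbb B_r$. Let $\mathcal G_p$ be the open set of $n\times p$ matrices with
$$\|\mathbf Y\|<(\eta+3)\sqrt n,\qquad \max_{\mathbb B_r}\|J_{\mathbf Y}\|<\kappa,\qquad \|M_{\mathbf Y}(\theta^*)-\theta^*\|<(1-\kappa)r/2.$$
On $\mathcal G_p$, the EM map contracts $\mathbb B_r$, and its fixed point is $\hat\theta\in\mathbb B_{r/2}$. By the linear convergence theorem [OR, 10.1.4],
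$$\rho_n=\sup_{\theta^0\in\mathbb B_r}\limsup_{t\to\infty}\|\theta^t-\hat\theta\|^{1/t}.$$
If $O$ is $p\times p'$ with orthonormal columns and $Oe_1=e_1$, then $M_{\mathbf YO}(\theta)=O^\top M_{\mathbf Y}(O\theta)$. Hence
$$\mathbf Y\in\mathcal G_p\ \Longrightarrow\ \mathbf YO\in\mathcal G_{p'}.\tag{4.5}$$

The next five lemmas are proved in Appendix A. Each assumes $p+x\le cn$.

**Lemma 4.1.** *There is a constant $\delta>0$, with $\delta^2\le(1-\kappa)/2$, such that with probability at least $1-Ce^{-cn}$, every $\mathbf Y'$ with $\|\mathbf Y'-\mathbf Y\|\le\delta\sqrt n$ lies in $\mathcal G_p$. Moreover, $|\rho_n-\rho_*|\le C\sqrt{(p+x)/n}$ with probability at least $1-Ce^{-x}$.*

The main difficulty is that the weights in $J_{\mathbf Y}(\hat\theta)$ depend on all of $\mathbf Y$. Write $\hat\theta=\hat ae_1+\hat b\hat u$, with $\hat b\ge0$ and a unit vector $\hat u\perp e_1$. We shall condition on the $n\times2$ matrix $\widehat V=\mathbf Y[e_1,\hat u]$. On $\mathcal G_p$, it belongs to $\mathcal G_2$ and has fixed point $(\hat a,\hat b)$.

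For any $V\in\mathcal G_2$ with fixed point $(a,b)$, put
$$t=V(a,b)^\top,\qquad h=\tanh t,\qquad D=\operatorname{diag}(w(t)),\qquad P=I-hh^\top/\|h\|^2.$$
Here $h\ne0$ because $V^\top h/n=(a,b)^\top\ne0$. Let $H$ be an $n\times(p-2)$ standard Gaussian matrix, and define
$$\mathcal J=\tfrac1n[V,PH]^\top D[V,PH],\qquad D_v=D(I-vD)^{-1},\qquad \chi_D(v)=\tfrac1n\operatorname{tr}D_v.$$
We write $\mathbb P_H$ for probability with $V$ fixed.

**Lemma 4.2.** *Let $p\ge3$ and $\mathcal V_0=\{V\in\mathcal G_2:\mathbb P_H([V,PH]\in\mathcal G_p)\ge1/2\}$. Then $\mathbb P(\mathbf Y\in\mathcal G_p,\widehat V\in\mathcal V_0)\ge1-Ce^{-cn}$. For Borel sets $\mathcal V\subseteq\mathcal V_0$ and $\mathcal S\subseteq\mathbb R$,*
$$\mathbb P(\mathbf Y\in\mathcal G_p,\ \widehat V\in\mathcal V,\ \rho_n\in\mathcal S)\le C\sup_{V\in\mathcal V}\mathbb P_H(\|\mathcal J\|\in\mathcal S)^{1/2}.$$

**Lemma 4.3.** *Let $p\ge3$, $\beta=(p-2)/n$, $V\in\mathcal G_2$ and $0<v\le1/2$. With $\mathbb P_H$-probability at least $1-Ce^{-x}$,*
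$$\|\mathcal J\|\le\max\Big\{\tfrac1n\|V^\top D_vV\|,\ \frac\beta v+\chi_D(v)\Big\}+C\sqrt{x/n},$$
$$\|\mathcal J\|\ge\inf_{s>0}\Big\{\frac\beta s+\chi_D(s\wedge\tfrac12)\Big\}-C\sqrt{x/n}.$$

**Lemma 4.4.** *With probability at least $1-Ce^{-x}$, the matrix $V=\widehat V$ satisfies*
$$\sup_{0\le v\le1/2}|\chi_D(v)-\chi(v)|\le C\sqrt{x/n}.\tag{4.6}$$

**Lemma 4.5.** *There is a constant $C_0\ge3$ such that, if $p\ge C_0x$, then with probability at least $1-Ce^{-x}$ the matrix $V=\widehat V$ satisfies*
$$\tfrac1n\|V^\top D_{v_\alpha}V\|\le\rho(\alpha)+C\sqrt{x/n}.\tag{4.7}$$

**Theorem 4.1 (Dimension-Free Rate Theorem).** *For every $\eta>0$ there are $c,C>0$ such that the following hold whenever $p\ge2$, $x\ge1$ and $p+x\le cn$.*

*(a) With probability at least $1-Ce^{-x}$, we have $\mathbf Y\in\mathcal G_p$ and $|\rho_n-\rho(p/n)|\le C\sqrt{x/n}$.*

*(b) For each choice of sign, $\mathbb P\big(\pm(\rho_n-\rho(p/n))\ge\sqrt{x/n}\big)\ge e^{-Cx}$.*

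*(c) $e^{-Cp}\le\mathbb P(\rho_n<\rho_*)\le Ce^{-cp}$.*

*Proof.* (a) If $p<C_0x$, use Lemma 4.1 and (4.4). Otherwise, let $\mathcal V$ be the set of $V\in\mathcal V_0$ satisfying (4.6) and (4.7). By Lemmas 4.2, 4.4 and 4.5, it contains $\widehat V$ with probability $1-Ce^{-x}$.

For $V\in\mathcal V$, apply Lemma 4.3 with $v=v_\alpha$ and $2x$ in place of $x$. With $\mathbb P_H$-probability $1-Ce^{-2x}$,
$$\phi(\beta)-C\sqrt{x/n}\le\|\mathcal J\|\le\rho(\alpha)+C\sqrt{x/n},\qquad \phi(b):=\inf_{s>0}\{b/s+\chi(s\wedge\tfrac12)\}.$$
For small $\alpha$ we have $\chi(1/2)>\rho(\alpha)$, so $\phi(\alpha)=\rho(\alpha)$. Since $\phi$ is concave and $\phi(0)=\chi(0)$,
$$\phi(\alpha)-\phi(\beta)\le\tfrac2p(\phi(\alpha)-\phi(0))\le C/\sqrt n.$$
Lemma 4.2 now gives (a).

(b) Make the dependence on $\eta$ explicit. By (4.1), $d\rho_*/d\eta<0$. By smoothness, $\partial_\eta\chi(v)\le-c$ for small $v$ and $\alpha$. Hence $\rho_\eta(\alpha)$ decreases in $\eta$ with slope at most $-c$.

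Put $\eta'=\eta\mp C_2\sqrt{x/n}$ with $C_2$ large. By (a), the event
$$\mathbf Y\in\mathcal G_p(\eta'),\qquad|\rho_n-\rho_{\eta'}(\alpha)|\le C/\sqrt n$$
has probability at least $1/2$ under $\eta'$. We may assume $|\eta'-\eta|<r/4$, so on this event the same stationary point is nearest to $\eta e_1$ and to $\eta'e_1$. The event therefore implies $\pm(\rho_n-\rho_\eta(\alpha))\ge\sqrt{x/n}$. The likelihood ratio of the two Gaussian laws has second moment $e^{C_2^2x}$. By Cauchy–Schwarz, the event has probability at least $\frac14e^{-C_2^2x}$ under $\eta$.

(c) By (4.4), $\sqrt{\mu\alpha}<\rho(\alpha)-\rho_*<3\sqrt\alpha$. For the lower bound, decrease $c$ and use (b) with $x=9p$. For the upper bound, use (a) with $x$ a small multiple of $p$. When that multiple is below one, the bound is trivial. ∎

### 4.2 Mixture of Linear Regressions

Let $y=Z\langle X,\theta^*\rangle+N$, with $X\sim\mathcal N(0,I_p)$ and a latent random sign $Z$. Then
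$$g=yX\tanh(yX^\top\theta)-XX^\top\theta',\qquad A_*=I.$$
Integrating over $y$ gives $J_*=\mathbb E[k(X_1)XX^\top]$, where
$$k(s)=e^{-\eta^2s^2/2}\,\mathbb E[N^2\operatorname{sech}(\eta sN)].$$
This function decreases in $|s|$. Hence $\rho_*=\mathbb Ek(N)\in(0,1)$, independently of $p$, and $\mathcal E=e_1^\perp$.

The directional values of $g$ are sub-exponential. For $j\ge1$, those of $\nabla^jg$ are bounded by $C(1+|y|^{j+1})$ times a sum of at most two products of $j+1$ sub-Gaussian variables. Their supremum is at most $C(1+|y|)^4(1+\|X\|)^4$. Thus (H2) and (H3) hold with $S=1+y^2$.

**Corollary 4.1.** *Theorem 3.1 holds for the mixture of linear regressions at every $\eta>0$.*

*Remark.* The corresponding result of [WYZZ] requires $\eta>34$ and has error at least of order $p/\sqrt n$.

### 4.3 Linear Regression with Missing Covariates

Let $y=\langle X,\theta^*\rangle+N$, with $X\sim\mathcal N(0,I_p)$. Each coordinate of $X$ is hidden independently with probability $\pi\in(0,1)$, and $\Pi$ is the projection onto the hidden coordinates. Then $g=ym_\theta-\Sigma_\theta\theta'$, where
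$$m_\theta=(I-\Pi)X+\frac{y-\theta^\top(I-\Pi)X}{1+\|\Pi\theta\|^2}\Pi\theta,\qquad \Sigma_\theta=m_\theta m_\theta^\top+\Pi-\frac{\Pi\theta\theta^\top\Pi}{1+\|\Pi\theta\|^2}.$$
Given $\Pi$, the directional values of $m_\theta$ and its derivatives are linear forms in $(X,y)$ with coefficient vectors of bounded norm. So (H2) and (H3) hold with $S=1$.

We have $A_*(\theta^*)=I$, and the Fisher information is
$$I-J_*=\mathbb E\Big[\frac{I-\Pi}{1+\|\Pi\theta^*\|^2}+\frac{2\,\Pi\theta^*\theta^{*\top}\Pi}{(1+\|\Pi\theta^*\|^2)^2}\Big].$$
This matrix is at least $\frac{1-\pi}{1+\eta^2}I$. Its trace is at most $p(1-\pi)+\frac12\mathbb P(\Pi\ne0)\le p(1-\pi/2)$. Therefore $\pi/2\le\rho_*\le1-\frac{1-\pi}{1+\eta^2}$, which gives (H1).

**Corollary 4.2.** *Theorem 3.1 holds for regression with missing covariates at every $\eta>0$ and $\pi\in(0,1)$, with constants depending only on $\eta,\pi$.*

*Remark.* The corresponding result of [WYZZ] requires $\pi<1/81$ and restricts $\eta$ to an interval.

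## 5 Discussion

Up to logarithms, $n^{-1/2}+p/n$ is the worst-case size of the fluctuations of the EM rate under (H1)–(H3). In the Gaussian mixture their size is $n^{-1/2}$ even when $p$ is proportional to $n$, while the bias has size $\sqrt{p/n}$.

The general theorem uses more smoothness than [WYZZ]. Its radius $r_0$ is independent of the dimension, but may be smaller than the radius available there.

We have not determined the largest admissible $p/n$ in Theorem 4.1. By (4.2), the expression minimized in (4.3) equals one at $v=\tau$. This suggests that linear convergence ends when its minimizer reaches $\tau$, but we leave that question open.

## A Proofs for the Gaussian Mixture Model

### A.1 Preliminaries

In this appendix, $\epsilon=\sqrt{(p+x)/n}$ is small and $L=\log(1/\epsilon)$. For $f\in\{w,w^2\}$, let
$$\Delta^f(\theta)=\frac1n\sum_if(\theta^\top Y_i)Y_iY_i^\top-\mathbb E[f(\theta^\top Y)YY^\top].$$

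**Lemma A.1.** *Fix $s\in[\epsilon,1]$. With probability at least $1-Ce^{-x}$:*

*(a) $\|\mathbf Y\|\le(\eta+2)\sqrt n$ and $\|M_{\mathbf Y}(\theta^*)-\theta^*\|+\|\Delta^f(\theta^*)\|\le C\epsilon$;*

*(b) $\sup_{\|u\|=1}\frac1n\sum_i((u^\top Y_i)^2-C_1L)_+\le C\epsilon^2L$, for a constant $C_1$;*

*(c) $\sup_{\theta\in\mathbb B_s}\|\Delta^f(\theta)-\Delta^f(\theta^*)\|\le Cs\epsilon L^{3/2}$.*

*Proof.* Part (a) follows from the Gaussian norm bound and from Bernstein's inequality on a net.

For (b), let $k=\lceil p+x\rceil$. The Gaussian norm bound and a union bound show that every submatrix of $k$ rows has squared norm at most $C_1kL$. So for every unit $u$, fewer than $k$ indices satisfy $(u^\top Y_i)^2>C_1L$, and they contribute at most $C_1kL$. After enlarging $C_1$, the population analogue of (b) also holds.

For (c), it now suffices to treat the functions
$$y\mapsto\big(f(\theta^\top y)-f(\theta^{*\top}y)\big)\min\{(u^\top y)^2,C_1L\}.$$
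They have sub-Gaussian norm at most $CsL$. Take $\epsilon^2$-nets for $\theta$ and $u$, of total cardinality $e^{CpL}$. On these nets, Hoeffding's inequality bounds the deviation by $CsL\sqrt{(pL+x)/n}$. By the bound on $\|\mathbf Y\|$, the discretization error is at most $CL\epsilon^2$. ∎

### A.2 Proof of Lemma 4.1

Fix a small $\delta$, and let $p\le\delta^2n/2$. Apply Lemma A.1 with $s=1$ and $x=\delta^2n-p$, so that $\epsilon=\delta$.

If $\|\mathbf Y'-\mathbf Y\|\le\delta\sqrt n$, then $\|M_{\mathbf Y'}(\theta^*)-M_{\mathbf Y}(\theta^*)\|\le C\delta$. For $\theta\in\mathbb B_r$,
$$\|J_{\mathbf Y'}(\theta)-J_{\mathbf Y}(\theta)\|\le C\delta+\sup_{\|u\|=1}\frac1n\sum_i|w(\theta^\top Y_i')-w(\theta^\top Y_i)|(u^\top Y_i)^2\le C\delta L.$$
The last step splits $(u^\top Y_i)^2$ at $C_1L$ and uses (b). Together with (a) and (c), this gives $\mathbf Y'\in\mathcal G_p$ if $\delta$ is small enough.

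For the original $x$, contraction and (a) give $\|\hat\theta-\theta^*\|\le C\epsilon$. Parts (a) and (c), with $s=C\epsilon$, then give
$$\sup_{\theta\in\mathbb B_{C\epsilon}}\|J_{\mathbf Y}(\theta)-J_*\|=O(\epsilon).\tag{A.1}$$
This proves the second claim. ∎

### A.3 Proof of Lemma 4.2

*The set $\mathcal V_0$.* Take $H$ independent of $\mathbf Y$, so that $[\mathbf Y,H]$ is a data matrix in dimension $2p-2$. Compute $h$ and $P$ from $\widehat V$. Then $\|PH-H\|=\|H^\top h\|/\|h\|$ is the norm of a standard Gaussian vector in $\mathbb R^{p-2}$, and it is at most $\delta\sqrt n$ with probability $1-e^{-cn}$.

By Lemma 4.1, $[\mathbf Y,PH]\in\mathcal G_{2p-2}$ with probability $1-Ce^{-cn}$. On that event, $[\widehat V,PH]\in\mathcal G_p$ by (4.5). Markov's inequality proves the first claim.

*The conditional law.* The map $\mathbf Y\mapsto\hat\theta$ is smooth on $\mathcal G_p$, with derivative $(I-J_{\mathbf Y}(\hat\theta))^{-1}\partial_{\mathbf Y}M_{\mathbf Y}(\hat\theta)$. The adjoint of the second factor sends $u$ to $(hu^\top+D\mathbf Yu\hat\theta^\top)/n$. If this vanished for some $u\ne0$, then $u$ would be parallel to $\hat\theta$ and $h+Dt=0$. That is impossible, since $h\neq0$ and each $h_i$ has the sign of $t_i$. So the map is a submersion.

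The coarea formula gives, for Borel $f\ge0$,
$$\int_{\mathcal G_p}f(\mathbf Y)\,d\mathbf Y=\int_{\mathbb B_r}d\theta\int f(\mathbf Y)\det(I-J_{\mathbf Y}(\theta))\,\sigma_\theta(d\mathbf Y).$$
Here $\sigma_\theta$ is surface measure on $\{\mathbf Y\in\mathcal G_p:M_{\mathbf Y}(\theta)=\theta\}$, divided by the normal Jacobian of $\mathbf Y\mapsto M_{\mathbf Y}(\theta)$. Equivalently, it is the vague limit on $\mathcal G_p$, as $s\downarrow0$, of $(2s)^{-p}$ times Lebesgue measure on $\{\|M_{\mathbf Y}(\theta)-\theta\|_\infty<s\}$. The formula shows in particular that $\hat b>0$ almost surely on $\mathcal G_p$.

Orthogonal maps fixing $e_1$ preserve $\mathcal G_p$, the Gaussian density, $\widehat V$ and $\rho_n$. We may therefore evaluate the inner integral at $\theta=(a,b,0,\dots,0)$, with $b>0$. Write $\mathbf Y=[V,H]$. The first two coordinates of $M_{\mathbf Y}(\theta)$ depend only on $V$. The others are $H^\top h/n$, where $h=\tanh(V(a,b)^\top)$.

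By the limit description and Fubini's theorem, $\sigma_\theta$ is the restriction to $\mathcal G_p$ of a measure in $V$ times Lebesgue measure on $\{H:H^\top h=0\}$. On this subspace, the Gaussian density is proportional to the density of $PH$. Integrating over $\theta$ gives a measure $\nu$ on $\mathcal G_2$ such that, for all Borel $f\ge0$,
$$\mathbb E[\mathbf 1_{\mathcal G_p}f(\widehat V,\rho_n)]=\int\nu(dV)\,\mathbb E_H[\omega f(V,\|\mathcal J\|)],\tag{A.2}$$
where $\omega=\mathbf 1\{[V,PH]\in\mathcal G_p\}\det(I-\mathcal J)$.

*The determinant.* Put $\Xi=n^{-1/2}D^{1/2}[V,PH]$, so that $\mathcal J=\Xi^\top\Xi$. The set $\{H:\|\mathcal J\|\le\kappa\}$ is convex and contains $\{\omega>0\}$. The gradient of $\log\det(I-\Xi^\top\Xi)$ in $\Xi$ is $-2\Xi(I-\mathcal J)^{-1}$, whose Frobenius norm on this set is at most $2\sqrt p/(1-\kappa)$. As a function of $H$, the log-determinant is thus Lipschitz there with constant $C\sqrt{p/n}\le1$.

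Extend it to a $1$-Lipschitz function $\varphi$ on the whole space, and let $m=\mathbb E_H\varphi$. Gaussian concentration gives $\|\omega\|_{L^2}\le e^{m+1}$ and $\mathbb P_H(\varphi\ge m-2)\ge3/4$. For $V\in\mathcal V_0$, it follows that $\mathbb E_H\omega\ge e^{m-2}/4$. By Cauchy–Schwarz,
$$\mathbb E_H[\omega\mathbf 1\{\|\mathcal J\|\in\mathcal S\}]\le4e^3\,\mathbb P_H(\|\mathcal J\|\in\mathcal S)^{1/2}\,\mathbb E_H\omega.$$
Integrate over $\mathcal V$, noting that $\int\mathbb E_H\omega\,d\nu\le1$ by (A.2). ∎

### A.4 Proof of Lemma 4.3

*Upper bound.* With $\Xi$ as above,
$$\sqrt n\|\Xi\|=\max\{\xi^\top Vu_1+(P\xi)^\top Hu_2:\ \xi^\top D^{-1}\xi\le1,\ \|u_1\|^2+\|u_2\|^2=1\}.$$
Compare $(P\xi)^\top Hu_2$ with $\|u_2\|\mathbf z^\top\xi+\|\xi\|\mathbf z'^\top u_2$, where $\mathbf z,\mathbf z'$ are independent standard Gaussian vectors.

Removing $P$ can only increase the increments of the first process. After this removal, the mean squared increment of the second process exceeds that of the first by
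$$(k-\tilde k)^2+2k\tilde k(1-c_1)(1-c_2)\ge0.$$
Here $k,\tilde k$ are the two values of $\|\xi\|\|u_2\|$, and $c_1,c_2$ are the cosines between the two values of $\xi$ and of $u_2$. The Sudakov–Fernique inequality and $\mathbb E(\|\mathbf z'\|-\sqrt{p-2})_+\le1$ give
$$\mathbb E\|\Xi\|\le\mathbb E\max_{\xi,u}\{\xi^\top y_u+\sqrt\beta\,\|\xi\|\|u_2\|\}+n^{-1/2},\qquad y_u=(Vu_1+\|u_2\|\mathbf z)/\sqrt n.$$

Since $\xi^\top D_v^{-1}\xi+v\|\xi\|^2\le1$, the square of the expression in braces is at most
$$y_u^\top D_vy_u+\frac\beta v\|u_2\|^2\le\max\Big\{\tfrac1n\|V^\top D_vV\|,\frac\beta v+\chi_D(v)\Big\}+\frac{\|V^\top D_v\mathbf z\|+|\mathbf z^\top D_v\mathbf z-\operatorname{tr}D_v|}n.$$
The last term has mean $O(n^{-1/2})$. Finally, $\|\Xi\|$ has bounded mean and is $n^{-1/2}$-Lipschitz in $H$. Gaussian concentration proves the upper bound.

*Lower bound.* The lower right block of $\mathcal J$ has the law of $W=\frac1n\sum_id_iH_iH_i^\top$, where $d_i\in[0,1]$ are the eigenvalues of $PDP$ and $H_i$ are the rows of $H$. Put
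$$\Phi(s)=\frac\beta s+\frac1n\sum_i\frac{d_i}{1-(s\wedge\frac12)d_i}.$$
By interlacing, the second term differs from $\chi_D(s\wedge\frac12)$ by at most $2/n$.

Let $m$ be a median of $\|W\|$, and let $\lambda=m+2n^{-1/2}\le C$. Gaussian concentration gives $|\|W\|-m|\le C\sqrt{x/n}$ with probability $1-2e^{-x}$. It therefore suffices to prove $\inf\Phi\le\lambda+Cn^{-1/2}$.

Define the cutoff
$$\psi=\min\{1,(\sqrt n(\lambda-\|W\|)-1)_+\}.$$
Where $\psi>0$, put $R=(\lambda-W)^{-1}$, $s=\frac1n\operatorname{tr}R$ and $b_i=d_i/(1-(s\wedge\frac12)d_i)$. Then $0\prec R\preceq\sqrt nI$. Let $u$ be a leading unit eigenvector of $W$. Differentiating in $H_i$ gives, almost everywhere on $\{\psi>0\}$,
$$\operatorname{div}(RH_i)=ns+d_is\,H_i^\top RH_i+\tfrac{d_i}nH_i^\top R^2H_i,$$
$$\nabla s\cdot RH_i=\tfrac{2d_i}{n^2}H_i^\top R^3H_i\ge0,\qquad \nabla\psi\cdot RH_i\ge-2d_i(u^\top H_i)^2.$$

Apply Gaussian integration by parts to $\psi b_iRH_i$, extended by zero. This field is locally Lipschitz, with derivatives of polynomial growth. Since $b_i\le2$ and $b_i$ increases with $s$, averaging over $i$ gives
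$$\mathbb E\Big[\frac\psi n\sum_ib_i(1-d_is)H_i^\top RH_i\Big]\ge\mathbb E\Big[\psi s\sum_ib_i\Big]-4\lambda.$$
Now $b_i(1-d_is)\le d_i$ and $\operatorname{tr}(WR)=n(\lambda s-\beta)$. Therefore
$$\mathbb E[\psi\,\operatorname{tr}R\,(\Phi(s)-\lambda)]\le4\lambda.$$
With probability at least $1/4$, we have $m-Cn^{-1/2}\le\|W\|\le m$. On that event $\psi=1$ and $\operatorname{tr}R\ge c\sqrt n$. Hence $\inf\Phi-\lambda\le Cn^{-1/2}$. ∎

### A.5 Proof of Lemma 4.4

On $\mathcal G_p$, put
$$t=\mathbf Y\hat\theta,\qquad R=(I-J_{\mathbf Y}(\hat\theta))^{-1},\qquad \hat q=\hat b^2,\qquad \hat\tau=\tfrac1n\operatorname{tr}R.$$
In this proof, set $\hat\theta=\theta^*$ and $R=I$ off $\mathcal G_p$. All variables below then have polynomially bounded moments, so events of probability $Ce^{-cn}$ are negligible. Write $U\approx U'$ if $\|U-U'\|_{L^2}\le Cn^{-1/2}$.

*Step 1: concentration.* Take $\mathbf Y,\mathbf Y'\in\mathcal G_p$, and let $d=\|\mathbf Y-\mathbf Y'\|_F$. Their EM maps differ by at most $Cd/\sqrt n$ on $\mathbb B_r$. Contraction gives, in turn,
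$$\|\hat\theta-\hat\theta'\|\le Cd/\sqrt n,\qquad \|t-t'\|\le Cd,\qquad \|J_{\mathbf Y}(\hat\theta)-J_{\mathbf Y'}(\hat\theta')\|_F\le Cd.$$
By the resolvent identity, $|\hat\tau-\hat\tau'|\le Cd\sqrt p/n$. Thus $\hat a,\hat q,\hat\tau$ are $C/\sqrt n$-Lipschitz on $\mathcal G_p$, and $\frac1n\sum_iw(t_i)^k$ is $Ck/\sqrt n$-Lipschitz.

These functions have bounded extensions with the same Lipschitz constants, to which Gaussian concentration applies. In particular, $(\hat a,\hat q,\hat\tau)\approx(\bar a,\bar q,\bar\tau)$, where bars denote expectations. The latter point is within $C\sqrt\alpha$ of $(\eta,0,0)$, since $\mathbb E\|\hat\theta-\theta^*\|^2\le C\alpha$ and $\hat\tau\le C\alpha$.

*Step 2: leaving one observation out.* Let $y=Y_1$, and let $\mathbf Y^\circ$ be $\mathbf Y$ with its first row set to zero. Mark the quantities computed from $\mathbf Y^\circ$ by $\circ$; they are independent of $y$. By Lemma 4.1, we may work where $\|y\|\le\delta\sqrt n$ and both matrices lie in $\mathcal G_p$.

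We have $\hat\theta-M_{\mathbf Y^\circ}(\hat\theta)=\frac1ny\tanh t_1$. So $\|\hat\theta-\theta^\circ\|\le C/\sqrt n$ and $\|J_{\mathbf Y}(\hat\theta)-J_{\mathbf Y^\circ}(\theta^\circ)\|_F\le C$. Consequently $(a^\circ,q^\circ,\tau^\circ)\approx(\bar a,\bar q,\bar\tau)$.

Put
$$\tilde\theta=\theta^\circ+\tfrac1nR^\circ y\tanh t_1\in\mathbb B_r,\qquad \xi=\tfrac1n\mathbf Y^\circ R^\circ y.$$
Given $\mathbf Y^\circ\in\mathcal G_p$, each $\xi_j$ is Gaussian with mean and standard deviation $O(n^{-1/2})$. Hence $\|\xi\|_4^2\approx0$. Taylor's formula for $\tanh$ gives
$$\|\tilde\theta-M_{\mathbf Y^\circ}(\tilde\theta)-\tfrac1ny\tanh t_1\|\le Cn^{-1/2}\|\xi\|_4^2.$$
By contraction,
$$\|\hat\theta-\tilde\theta\|\le Cn^{-1/2}\|\xi\|_4^2.\tag{A.3}$$

Independence also gives $\frac1ny^\top R^\circ y\approx\tau^\circ\approx\bar\tau$. Taking the inner product of $\hat\theta-\tilde\theta$ with $y$, we obtain
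$$t_1-\bar\tau\tanh t_1\approx y^\top\theta^\circ\approx\bar a\eta+\sqrt{\bar a^2+\bar q}\,N,\tag{A.4}$$
where $N=(y-\theta^*)^\top\theta^\circ/\|\theta^\circ\|$ is standard normal. Let $\bar T$ and $\bar\chi$ be $T$ and $\chi$ at the parameters $(\bar a,\bar q,\bar\tau)$. Then $t_1\approx\bar T$.

Next let $R'=(I-J_{\mathbf Y^\circ}(\hat\theta))^{-1}$ and $\tau'=\frac1ny^\top R'y\le1/2$. The resolvent identity gives
$$\tau'-\tfrac1ny^\top R^\circ y=\big(\tfrac1n\mathbf Y^\circ R'y\big)^\top\operatorname{diag}\big(w(\mathbf Y^\circ\hat\theta)-w(\mathbf Y^\circ\theta^\circ)\big)\xi.$$
The first vector and $\xi$ have bounded norms. The $j$th diagonal entry is at most $|\xi_j|+|(\mathbf Y^\circ(\hat\theta-\tilde\theta))_j|$ in absolute value. By (A.3), the whole expression is $O(\|\xi\|_4^2)$, so $\tau'\approx\bar\tau$. The Sherman–Morrison formula yields
$$\tfrac1ny^\top Ry=\frac{\tau'}{1-\tau'w(t_1)}\approx\frac{\bar\tau}{1-\bar\tau w(\bar T)}.\tag{A.5}$$

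*Step 3: identifying the means.* On $\mathcal G_p$, the fixed point equation and the definition of $R$ give
$$\hat a=\frac1n\sum_iY_{i1}\tanh t_i,\qquad \hat a^2+\hat q=\frac1n\sum_it_i\tanh t_i,\qquad \alpha=\hat\tau-\frac1{n^2}\sum_iw(t_i)Y_i^\top RY_i.$$
Take expectations, and use exchangeability, (A.4) and (A.5). In the first identity, replace $t_1$ by the solution of $s-\bar\tau\tanh s=y^\top\theta^\circ$ and integrate by parts in $y_1$. In the second, integrate by parts in $N$. This gives
$$\bar a\approx\eta\,\mathbb E\tanh\bar T+\bar a\bar\chi(\bar\tau),\qquad \alpha\approx\bar\tau(1-\bar\chi(\bar\tau)),$$
$$\bar a^2+\bar q\approx\bar a\eta\,\mathbb E\tanh\bar T+(\bar a^2+\bar q)\bar\chi(\bar\tau)+\bar\tau\,\mathbb E\tanh^2\bar T.$$
Subtract $\bar a$ times the first relation from the last. We find that $(\bar a,\bar q,\bar\tau)$ solves (4.2) up to $O(n^{-1/2})$. Since the left side of (4.2) has a Lipschitz local inverse, this point is within $O(n^{-1/2})$ of the exact solution. Thus $t_1\approx T$.

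By Step 1 and a union bound, with probability $1-Ce^{-x}$,
$$\Big|\frac1n\sum_iw(t_i)^k-\mathbb Ew(T)^k\Big|\le Ck\sqrt{(x+k)/n}\qquad\text{for all }k\ge1.$$
Multiplying by $v^{k-1}$ and summing proves (4.6). ∎

### A.6 Proof of Lemma 4.5

Here $\epsilon\asymp\sqrt\alpha$, and each estimate below holds with probability $1-Ce^{-x}$. By (A.1),
$$(I-J_*)(\hat\theta-\theta^*)=M_{\mathbf Y}(\theta^*)-\theta^*+O(\alpha).\tag{A.6}$$
The first coordinate of $M_{\mathbf Y}(\theta^*)-\theta^*$ is an average of centered sub-Gaussian variables. Hence $|\hat a-\eta|\le C(\sqrt{x/n}+\alpha)$.

Write $\mathbf Y=[\mathbf x,\mathbf G]$, where $\mathbf x$ is the first column. Put
$$h_0=\tanh(\eta\mathbf x),\qquad \bar h=h_0/\|h_0\|,\qquad u_0=\mathbf G^\top\bar h/\|\mathbf G^\top\bar h\|,$$
and regard $u_0$ as a vector in $e_1^\perp$. The remaining coordinates of $M_{\mathbf Y}(\theta^*)$ are $\mathbf G^\top h_0/n$. Their norm is at least $c\sqrt\alpha$, except with probability $Ce^{-cp}\le Ce^{-x}$. Since $J_*$ is scalar on $e_1^\perp$, (A.6) gives $\hat u=u_0+O(\sqrt\alpha)$.

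Given $\mathbf x$, the matrix $(I-\bar h\bar h^\top)\mathbf G$ is independent of $\mathbf G^\top\bar h$. For an independent $N$, the vector $\mathbf z=(I-\bar h\bar h^\top)\mathbf Gu_0+N\bar h$ is therefore standard Gaussian and independent of $\mathbf x$. Moreover,
$$\mathbf Gu_0=\mathbf z+k\bar h,\qquad k=\|\mathbf G^\top\bar h\|-N=O(\sqrt p).$$
With $D_0=\operatorname{diag}(w(\eta\mathbf x))$, we have $\frac1n\mathbf z^\top D_0\mathbf z=\rho_*+O(\sqrt{x/n})$ and $\bar h^\top D_0\mathbf z=O(\sqrt x)$. Thus $u_0^\top\Delta^w(\theta^*)u_0=O(\sqrt{x/n}+\alpha)$. Lemma A.1 with $s=C\epsilon$ now gives
$$\hat u^\top\Delta^w(\hat\theta)\hat u=O(\sqrt{x/n}+\alpha^{3/4}).$$

The population part of $\hat u^\top J_{\mathbf Y}(\hat\theta)\hat u$ is $\mathbb E[N^2w(aX+bN)]$, with $X,N$ independent, evaluated at $(\hat a,\hat b)$. This function is smooth and even in $b$, so its value is $\rho_*+O(|\hat a-\eta|+\hat b^2)$.

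Lemma A.1 with $f=w^2$ shows that the $(2,2)$ entry of $\frac1n\widehat V^\top D^2\widehat V$ is $\mu+O(\sqrt\alpha)$. Since $D_v=D+vD^2+O(v^2)$, we conclude from (A.1) and (4.4) that
$$\frac1n\widehat V^\top D_{v_\alpha}\widehat V=\begin{pmatrix}\rho_\parallel+O(\sqrt\alpha)&O(\sqrt\alpha)\\ O(\sqrt\alpha)&\rho_*+\sqrt{\mu\alpha}+O(\sqrt{x/n}+\alpha^{3/4})\end{pmatrix}.$$
Because $\rho_\parallel<\rho_*$, the largest eigenvalue exceeds the $(2,2)$ entry by $O(\alpha)$. By (4.4), $\rho(\alpha)$ contains a further term $\sqrt{\mu\alpha}$, which absorbs $O(\alpha^{3/4})$ for small $\alpha$. ∎

## B Auxiliaries

### B.1 A Supporting Lemma

**Lemma B.1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d., with $\|\xi_1\|_{\psi_1}\le b$ and $\|\xi_1\|_{L^2}\le\sigma$. For $q\ge1$, with probability at least $1-Ce^{-q}$,*
$$\Big|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big|\le C\Big(\sigma\sqrt{\frac qn}+\frac{bq\log n}n\Big),\qquad \sum_i\xi_i^2\le C(n\sigma^2+b^2q\log^2n+b^2q^2).$$

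*Proof.* Let $\xi_i'=|\xi_i|\mathbf 1\{|\xi_i|>2b\log n\}$. Then $\mathbb Ee^{\xi_i'/(2b)}\le1+2/n$. Hence $\mathbb E\xi_i'\le4b/n$, and $\sum_i\xi_i'\le2b(q+2)$ with probability $1-e^{-q}$. On this event, $\sum_i\xi_i'^2\le4b^2(q+2)^2$. Bernstein's inequality handles the variables $\xi_i\mathbf 1\{|\xi_i|\le2b\log n\}$ and their squares. ∎

### B.2 Concentration and Comparison Inequalities

We use Hoeffding's and Bernstein's inequalities and the usual covering bounds, for which see [V], together with the following results.

*Talagrand's inequality* [T, Theorem 1.4]. Let $\mathcal F$ be a countable class of functions bounded in absolute value by $U$, not necessarily centered. Put $Z=\sup_{f}\sum_if(Y_i)$ and $\Sigma^2=\mathbb E\sup_f\sum_if(Y_i)^2$. Then
$$\mathbb P\big(|Z-\mathbb EZ|>C(\Sigma\sqrt x+Ux)\big)\le Ce^{-x}.\tag{B.1}$$

*Gaussian concentration* [AT, Section 2.1]. A $1$-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $\mathbb Ee^{s(\varphi-\mathbb E\varphi)}\le e^{s^2/2}$ for all real $s$.

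*Gaussian norm bound* [V, Section 7.3]. A $k\times p$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt p+s$ with probability at least $1-e^{-s^2/2}$.

*Sudakov–Fernique inequality* [AT, Theorem 2.2.3]. If two bounded Gaussian processes have equal means, and the mean squared increments of the first are at most those of the second, then their expected suprema are ordered in the same way.
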